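\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}

\title{The Price of Utility Preservation in Convex Unlearning:\\ Exact Tolerance Laws for One and for Arbitrarily Many Retaining Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utility-preserving unlearning lowers an unlearning loss while letting each retaining loss rise by only a small tolerance per step. How much forgetting does a total tolerance $B$ buy? We study this question for nonnegative convex losses on a compact convex set, and for methods that examine the losses only at their own iterates. Let $c(s)$ be the Pareto front: the least possible value of the largest retaining loss when the unlearning loss is lowered by at least $s$. With one retaining loss, tolerance $c(s)-c(0)$ suffices to approach this decrease, so from a Pareto optimal start the per-step constraints cost nothing. With any number of retaining losses, tolerance
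\[
\int_0^s \inf_{r>\sigma}\frac{c(r)}{r-\sigma}\,d\sigma
\]
suffices. For every Lipschitz front, this is the exact worst-case requirement as the number of losses tends to infinity, even for randomized methods with unlimited steps. In particular, the best fraction of the optimal forgetting at retaining level $B$ that can be guaranteed for every number of losses is $1-1/e$. Both laws are attained by an implicit gradient surgery with one backpropagation per step. For smooth losses with initial retaining losses at most $B$, an accelerated surgery attains them to any fixed accuracy in $O(B^{-1/2})$ steps. This order is optimal, and every preset tolerance schedule needs $\Omega(B^{-1})$ steps.
\end{abstract}

\section{Introduction}

A trained model may have to give up private, copyrighted or harmful content long after training has ended. Machine unlearning~\cite{bourtoule} tries to achieve this without starting again, often by fine-tuning on a loss that rewards forgetting~\cite{salun}. Such fine-tuning also damages behavior that should be kept, so a method has to decide how much damage to accept.

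Zhou et al.~\cite{zhou} make this decision one step at a time. In their \emph{utility-preserving unlearning problem}, each update lowers the unlearning loss as far as it can while the retaining loss rises by at most a tolerance. The resulting update is a form of gradient surgery, which they approximate with one backpropagation. The sum of the tolerances bounds the damage, and they argue that the final model is optimal among models with damage of that order \cite[Remark 3.6]{zhou}. They also name two limitations: they have no formal relation between the two objectives, and no theory for choosing the tolerances.

The theory of constrained optimization does not supply these, because per-step tolerances are never refunded. If a retaining loss rises, falls and rises again, both rises are paid for. Moreover, one retaining loss is often too few. Damage concentrates near the forgotten data, where an average can hide it~\cite{cheng,dolgova}, so one would like to protect each class, group or example separately.

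For convex losses, this paper makes the following contributions.

1) We give \emph{tolerance laws} that convert a Pareto front into the total tolerance needed for a given amount of forgetting. With one retaining loss and a Pareto optimal start, no tolerance has to be wasted. With many losses, the law is an explicit integral transform of the front.

2) We prove a \emph{matching lower bound for every Lipschitz front} in the limit of many losses. It holds for randomized methods that know all retaining losses in advance and take any number of steps. It follows that $1-1/e$ is the best ratio that can be guaranteed independently of the number of losses, even if the initial model has zero retaining losses.

3) We give \emph{three algorithms that attain the laws}. The first is the explicit rule of~\cite{zhou} with a constant tolerance and bounded steps. The second uses one backpropagation per step for any number of losses and needs no smoothness. The third, for smooth losses, uses momentum and adaptive tolerances. When the initial retaining losses are within the budget, its dependence on the budget is quadratically better than any preset schedule allows.

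\section{Background}

This section fixes the setting and recalls the per-step formulation. Earlier work is discussed in Appendix~\ref{app:related}.

\subsection{Machine Unlearning}

We are given a pre-trained model $\theta_0$, an \emph{unlearning loss} $\ell_u$, and \emph{retaining losses} $\ell_1,\dots,\ell_m$.

\begin{assumption}\label{ass}
The losses are convex functions from $\R^d$ to $[0,\infty)$. The admissible models form a compact convex set $\Theta\ni\theta_0$ of diameter at most $D>0$, and $\Delta:=\ell_u(\theta_0)>0$.
\end{assumption}

An example is a linear or linearized model with squared or cross-entropy losses, where $\ell_u$ uses replacement labels. Finite convex functions are Lipschitz on a neighborhood of $\Theta$. We write $G_u$ for such a constant for $\ell_u$, and $G_r$ for one common to the $\ell_i$. We call the losses \emph{smooth} if their gradients are Lipschitz on $\R^d$, with constants $L_u$ and $L_r$.

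The \emph{gain} of a model is $\Gamma(\theta)=\ell_u(\theta_0)-\ell_u(\theta)$, and $\bar s=\max_\Theta\Gamma\le\Delta$. The tradeoff between forgetting and utility is described by either of
\begin{align*}
c(s)&=\min\{\max_i\ell_i(\theta):\theta\in\Theta,\ \Gamma(\theta)\ge s\}\qquad(s\le\bar s),\\
\OPT(b)&=\max\{\Gamma(\theta):\theta\in\Theta,\ \max_i\ell_i(\theta)\le b\},
\end{align*}
where $\max\emptyset=-\infty$. We call $c$ the \emph{front}. It is nonnegative, nondecreasing and convex.

\subsection{Gradient Surgery}

For one retaining loss, the formulation of~\cite{zhou} requires
\begin{equation}\label{eq:step}
\ell_1(\theta_t)-\ell_1(\theta_{t-1})\le\tau_t,\qquad \tau_t\ge0 .
\end{equation}
In their notation, $\tau_t$ is the step size times the tolerance $\varepsilon_t$. Linearizing \eqref{eq:step} gives a half-space, and unilateral gradient surgery projects the unlearning step onto it. With several losses, one imposes \eqref{eq:step} on each of them. For zero tolerance this is gradient episodic memory~\cite{gem}.

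\medskip\noindent\textbf{Is a Total Tolerance as Good as a Budget?}
Suppose that the retaining losses vanish at $\theta_0$. Each is then nondecreasing along every segment that starts at $\theta_0$. Someone who knows the losses can therefore walk straight to a model of gain $\OPT(B)$, using tolerances that sum to at most $B$. An algorithm has to find that model while it walks. We determine what this search costs.

\section{The Price of Utility Preservation}

We first define the class of methods and the two laws. We then describe the algorithms and state the theorems.

\subsection{Utility-Preserving Runs and Tolerance Laws}

\begin{definition}
A \emph{local method} chooses $\theta_t\in\Theta$ using random bits and the behavior of the losses in arbitrarily small neighborhoods of $\theta_0,\dots,\theta_{t-1}$. It may know $\Theta$ and the constants above. The \emph{total ascent} of a run is
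\[
\max_i\sum_{t}\big(\ell_i(\theta_t)-\ell_i(\theta_{t-1})\big)_+ .
\]
For $B>0$, the run is \emph{$B$-preserving} if its total ascent is at most $B$.
\end{definition}

Thus a run is $B$-preserving exactly when every retaining loss satisfies \eqref{eq:step} with tolerances of sum at most $B$. Unequal budgets are handled by rescaling the losses. For $0\le\sigma<\bar s$ and $0\le s\le\bar s$, define
\begin{equation}\label{eq:laws}
p(\sigma)=\inf_{\sigma<r\le\bar s}\frac{c(r)}{r-\sigma},\qquad
\cT_\infty(s)=\int_0^s p(\sigma)\,d\sigma,\qquad
\cT_1(s)=c(s)-c(0).
\end{equation}
The function $p$ is nondecreasing, so both laws are convex and vanish at $0$.

To see where they come from, take a model $\theta$ of gain $\sigma$ and move toward a model on the front with gain $r>\sigma$. By convexity, the gain grows at rate at least $r-\sigma$, and $\ell_i$ grows at rate at most $c(r)-\ell_i(\theta)$. If $m=1$, then $\ell_1(\theta)\ge c(\sigma)$, and a unit of gain costs at most the slope of $c$. If $m$ is large, a particular loss may be near zero, and we only obtain the price $p(\sigma)$. The lower bound will show that one loss can be made to pay nearly this price throughout the run.

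All our algorithms share the following conventions. We divide $\ell_u$ by $\Delta$ and each $\ell_i$ by $B$, so that $\Delta=B=1$ in their descriptions. They have a horizon $T$ and a resolution $n\ge1$, and we put
\[
\tau=1/T,\qquad\gamma=n/T .
\]
Step $t$ incurs a \emph{charge} $a_t\ge\tau$, and $A_t=a_1+\dots+a_t$. The algorithm stops at the first $\bar t\ge0$ with $A_{\bar t}\ge1-2E$ and returns $\theta_{\bar t}$. The error level $E$ is given in Table~\ref{tab:alg}, and the remaining parameters are in Appendix~\ref{app:alg}.

\begin{table}[t]
\centering
\caption{The three algorithms. The constants $\chi$ are in the original units, and $r_0=\max_i\ell_i(\theta_0)$.}\label{tab:alg}
\smallskip
\begin{tabular}{llcll}
\toprule
Surgery & Losses & Gradients/step & $E$ & $\chi$\\
\midrule
Explicit & smooth & $m+1$ & $n^3\chi/T$ & $1+D^2\left(\frac{L_u}{\Delta}+\frac{L_r}{B}\right)$\\[3pt]
Implicit & general & $1$ & $2n^{5/2}\chi/\sqrt T$ & $1+D\left(\frac{G_u}{\Delta}+\frac{G_r}{B}\right)$\\[3pt]
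Accelerated & smooth & $m+1$ & $17n^2\chi(1+\ln m)/T$ & $1+D\sqrt{\frac{L_u}{\Delta}}+D\sqrt{\frac{L_r}{B}\left(1+\frac{r_0}{B}\right)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Explicit Gradient Surgery}

For smooth losses, set $\theta_t=\theta_{t-1}+v$, where $v$ solves
\begin{equation}\label{eq:explicit}
\begin{aligned}
\min_v\quad&\nabla\ell_u(\theta_{t-1})\cdot v+\tfrac{L_u}{2}\|v\|^2\\
\text{s.t.}\quad&\nabla\ell_i(\theta_{t-1})\cdot v\le\tau\ \text{ for all } i,\qquad\|v\|\le\gamma D,\qquad\theta_{t-1}+v\in\Theta .
\end{aligned}
\end{equation}
This is the linearized problem of~\cite{zhou} for $m$ losses, with the step kept short and inside $\Theta$. The charge is the constant $a_t=\tau+L_r\gamma^2D^2/2$. It bounds the rise of every retaining loss, so this algorithm obeys a preset tolerance schedule.

\subsection{Implicit Gradient Surgery}

Problem \eqref{eq:explicit} needs $m+1$ gradients. As in~\cite{famo,zhou}, we avoid them by choosing the loss weights from observed loss differences. Here the weighted gradient moves a target point $z_t$, which the model follows slowly. Start from $z_1=\theta_0$, and at step $t$ set
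\[
\theta_t=\frac{\theta_{t-1}+\gamma z_t}{1+\gamma},\qquad
e_t=\max_i\big(\ell_i(\theta_t)-\ell_i(\theta_{t-1})\big),\qquad a_t=\max\{\tau,e_t\}.
\]
Let $i_t$ attain the maximum. Put $\lambda_t=n$ if $e_t>\tau$, and $\lambda_t=0$ otherwise. With $\Pi$ denoting Euclidean projection, update
\begin{equation}\label{eq:implicit}
d_t\in\partial(\ell_u+\lambda_t\ell_{i_t})(\theta_t),\qquad z_{t+1}=\Pi_\Theta(z_t-\alpha d_t).
\end{equation}
Each step evaluates the losses once and backpropagates once.

\paragraph{An accelerated version.}
For smooth losses we can take longer steps by applying surgery to the momentum. The difficulty is that curvature then produces ascent which the linearized constraints do not see. We record this ascent for each loss, and damp the momentum using the losses that have accumulated the most.

Write $V_h(x,y)=h(x)-h(y)-\nabla h(y)\cdot(x-y)$, and define
\[
C_{t,i}=\sum_{k=1}^tV_{\ell_i}(\theta_k,\theta_{k-1}),\qquad
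P_t=\mu\ln\Big(\frac1m\sum_ie^{C_{t,i}/\mu}\Big),\qquad
w_{t,i}=\frac1m e^{(C_{t,i}-P_t)/\mu}.
\]
Let $\phi_t=\ell_u+n\sum_iw_{t,i}\ell_i$ and $\xi_t=\nabla\phi_t(\theta_t)-\nabla\phi_t(\theta_{t-1})$. Starting from $\theta_{-1}=z_0=\theta_0$, iterate
\begin{equation}\label{eq:acc}
\begin{aligned}
Z_t&=\{z\in\Theta:\nabla\ell_i(\theta_t)\cdot(z-\theta_t)\le1/n\ \text{ for all } i\},\\
z_{t+1}&=\Pi_{Z_t}\big(z_t-\alpha(\nabla\ell_u(\theta_t)+4\xi_t)\big),\qquad
\theta_{t+1}=\theta_t+\gamma(z_{t+1}-\theta_t).
\end{aligned}
\end{equation}
The set $Z_t$ contains $\theta_t$, so it is nonempty. The charge is $a_t=\tau+P_t-P_{t-1}$. All gradients are taken at the iterates $\theta_t$, so every evaluation point counts toward the total ascent.

\subsection{Theoretical Analysis}

We first ask how much forgetting these algorithms obtain from a total tolerance $B$.

\begin{theorem}[Achievability]\label{thm:upper}
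Let Assumption~\ref{ass} hold. Run implicit surgery or, if the losses are smooth, any of the three algorithms. The run is $B$-preserving and stops at a step $\bar t\le T$. Moreover:
\begin{enumerate}
\item[(a)] If $n=1$, then $\Gamma(\theta_{\bar t})\ge(1-1/e)\,\OPT(B)-4E\Delta$.
\item[(b)] Let $0<\eta\le1/10$, $n=\eta^{-2}$ and $E\le\eta^3$. Then $\Gamma(\theta_{\bar t})\ge s-8\eta\Delta$ for every $s\in[0,\bar s]$ with $\cT_\infty(s)\le B$. If $m=1$, the same holds for every $s\in[0,\bar s]$ with $\cT_1(s)\le B$.
\end{enumerate}
\end{theorem}

The algorithms do not know the front, and they all spread the nominal tolerance evenly over the horizon. In part (a), implicit surgery has error $O(\Delta\chi/\sqrt T)$, with no dependence on $m$ or $d$. For part (b), it suffices to take $T$ of order $\eta^{-9}\chi$, $\eta^{-16}\chi^2$ and $\eta^{-7}\chi(1+\ln m)$ for the three algorithms respectively.

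\begin{remark}
Let $m=1$, and suppose that $\theta_0$ is Pareto optimal in $\Theta$ or minimizes $\ell_1$ over $\Theta$. Then $c(0)=\ell_1(\theta_0)$, so part (b) gives gain at least $\OPT(\ell_1(\theta_0)+B)-8\eta\Delta$. No $B$-preserving run can have gain above $\OPT(\ell_1(\theta_0)+B)$. Our algorithms therefore have the optimality sought in~\cite{zhou}, with no constant lost in the budget.
\end{remark}

We next show that with many losses, the larger law $\c T_\infty$ is forced on every local method. This holds for each Lipschitz front separately.

\begin{theorem}[Optimality for Every Lipschitz Front]\label{thm:lower}
Let $c:[0,1]\to[0,\infty)$ be convex, nondecreasing and Lipschitz, and define $p$ and $\cT_\infty$ by \eqref{eq:laws} with $\bar s=1$. Let $s,\beta\in(0,1)$, and let $K\ge1$ be an integer. There are a Euclidean ball $\Theta$ centered at $\theta_0$, fixed retaining losses with $\ln m=O(K\ln\frac{2K}{s\beta})$, and a random unlearning loss from a finite family, with the following properties.
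\begin{enumerate}
\item[(i)] Every realization satisfies Assumption~\ref{ass}, has $\Delta=\bar s=1$, and has front $c$ on $[0,1]$. If $c(0)=0$, all retaining losses vanish at $\theta_0$.
\item[(ii)] For every local method, the probability of reaching gain $s$ with total ascent less than
\[
\cT_\infty(s)-2p(s)/K
\]
is at most $\beta$. This holds even if the method knows all retaining losses and has no limit on its number of steps.
\end{enumerate}
\end{theorem}

The hard losses can also be made smooth, at the cost of arbitrarily small changes in their values and in the bound. Applying the two theorems to linear fronts gives the worst-case ratio.

\begin{corollary}[The $1-1/e$ Law]\label{cor}
Let $B,b>0$. Under Assumption~\ref{ass}, implicit surgery has $B$-preserving runs of gain at least
\[
(1-e^{-B/b})\,\OPT(b)
\]
minus an arbitrarily small error. No local method can guarantee a larger fraction of $\OPT(b)$ by $B$-preserving runs for all $m$, even with a fixed positive success probability and even if all retaining losses vanish at $\theta_0$.
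\end{corollary}

So, when $m$ is unrestricted, obtaining a fraction $1-\delta$ of $\OPT(b)$ requires total tolerance $b\ln(1/\delta)$ in the worst case. No fixed multiple of $b$ guarantees the optimum.

Finally, we bound the number of steps from below.

\begin{proposition}[Preset and Adaptive Tolerances]\label{prop:steps}
Let $m=1$, $\Theta=[0,D]$, $\theta_0=0$ and $\ell_u(\theta)=\Delta(1-\theta/D)^2$. Consider a local method that is almost surely $B$-preserving for every nonnegative convex $\ell_1$ with $L_r$-Lipschitz gradient, where $L_r>0$. For $\ell_1\equiv0$, it almost surely needs at least $\sqrt{L_rD^2/(32B)}$ steps to reach gain $\OPT(B)/2$. If it almost surely satisfies \eqref{eq:step} for every such $\ell_1$, with fixed numbers $\tau_t$ of sum at most $B$, then it needs at least $L_rD^2/(32B)$ steps.
\end{proposition}

At fixed accuracy, explicit surgery thus has the best dependence on $L_rD^2/B$ among preset schedules. If $r_0\le B$, accelerated surgery has the best dependence among all local methods, up to the factor $1+\ln m$. All proofs are in Appendix~\ref{app:proofs}.

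\section{Examples}

Table~\ref{tab:ex} evaluates the laws for three kinds of front with $\bar s=1$. For a linear front, the infimum in \eqref{eq:laws} is attained at $r=1$. For $c(s)=bs^k$ with $k>1$, it is attained at $r=k\sigma/(k-1)$ when $0<\sigma\le1-1/k$.

\begin{table}[h]
\centering
\caption{Total tolerance needed for gain $s$.}\label{tab:ex}
\smallskip
\begin{tabular}{llll}
\toprule
Front $c(s)$ & Range & One loss & Worst case over all $m$\\
\midrule
$bs$ & $s<1$ & $bs$ & $b\ln\frac1{1-s}$\\[2pt]
$bs^2$ & $s\le1/2$ & $bs^2$ & $2bs^2$\\[2pt]
$bs^k$ & $s\le1-1/k$ & $bs^k$ & $\left(\frac{k}{k-1}\right)^{k-1}bs^k$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Near a common minimum.} A quadratic front arises when the gain is linear in the displacement from $\theta_0$ and the retaining losses are positive definite quadratic forms in it. In the stated range, twice the unavoidable damage is enough tolerance for any number of losses. No smaller factor works for all instances with this front.

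\medskip\noindent\textbf{Near complete forgetting.} For a linear front, the first half of the forgetting needs tolerance about $0.69b$ in the worst case, and $99\%$ of it needs about $4.6b$. Yet a model that forgets completely has retaining losses at most $b$.

\section{Conclusion}

For convex losses, we determined how per-step tolerances translate into forgetting, both for one retaining loss and in the limit of many. From a Pareto optimal start, one loss can be protected at every step without giving up any forgetting. Protecting arbitrarily many losses has an unavoidable worst-case price, given by $\cT_\infty$. Gradient surgery with evenly spread tolerances pays no more than this price, and one backpropagation per step is enough to implement it.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Machine unlearning.} The closest work is~\cite{zhou}, from which we take the per-step formulation. It treats one retaining loss, states convergence to Pareto optimal or stationary points, and has no lower bound. Later methods also constrain individual updates. PURGE~\cite{purge} gives a first-order guarantee for each step and stops when a retaining budget is reached. Chen et al.~\cite{hamu} choose constrained updates using a measure of hardness. We know of no earlier result that determines the forgetting obtainable from a total tolerance over all local methods.

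\paragraph{Multi-objective and constrained optimization.} Gradient projection appears in~\cite{gem,pcgrad}, and weighting by loss differences in~\cite{famo}. Dynamic barrier methods~\cite{gong} constrain the velocity, as do the accelerated methods of Muehlebach and Jordan~\cite{mj}, which are the closest precedent for \eqref{eq:acc}. Safe methods keep all iterates feasible~\cite{safe}. These works bound the values of the constraints, and such a bound does not limit the total ascent.

\paragraph{Techniques.} The switching weight in \eqref{eq:implicit} goes back to Polyak~\cite{polyak}, although ours reacts to the increment of a loss. Taking gradients at a running average follows~\cite{cutkosky,ns}, and the moving-comparator estimate is due to Zinkevich~\cite{zinkevich}. The term $\xi_t$ is a discrete Hessian-driven damping~\cite{alvarez}, here combined with exponential weights. The constant $1-1/e$ comes from the same differential inequality as in continuous greedy~\cite{ccpv}. Our lower bound hides pieces behind a maximum, as in~\cite{ny}, and uses randomly nested sets, as in online matching~\cite{kvv}. Charging for upward movement also occurs in the chasing of positive bodies~\cite{positive}, where constraints arrive over time. Here the convex problem is fixed in advance.

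\section{Algorithmic Details}\label{app:alg}

All quantities below refer to the normalized losses, with $\Delta=B=1$. In each case, $\chi$ is the constant of that algorithm in Table~\ref{tab:alg}. Implicit surgery uses
\[
G=n\chi/D,\qquad\alpha=(D/G)\sqrt{3n/T}.
\]
Since $G\ge G_u+nG_r$, we have $\|d_t\|\le G$. Accelerated surgery uses
\[
L=n\chi^2/D^2,\qquad\alpha=\frac1{8\gamma L},\qquad\mu=6\gamma\chi .
\]
Since $L\ge L_u+nL_r$ and $\sum_iw_{t,i}=1$, each $\phi_t$ is convex with $L$-Lipschitz gradient.

\section{Missing Proofs}\label{app:proofs}

In the proof of Theorem~\ref{thm:upper} we keep $\Delta=B=1$. If $E\ge1/2$, then $\bar t=0$, part (a) is trivial, and part (b) does not apply. We therefore assume $E<1/2$. For the explicit and accelerated algorithms this implies $\gamma<1/2$. All three algorithms then stay in $\Theta$ and satisfy $\|\theta_t-\theta_{t-1}\|\le\gamma D$.

\subsection{The Exchange Inequality}

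The following lemma contains everything that we need to know about the algorithms.

\begin{lemma}\label{lem:exchange}
Each algorithm has the following properties up to step $\bar t$.
\begin{enumerate}
\item[(E1)] $\tau\le a_t\le E$.
\item[(E2)] The total ascent up to step $t$ is at most $A_t+E$.
\item[(E3)] Let $0\le j<k\le\bar t$, let $y\in\Theta$ have $\Gamma(y)\ge0$, and let $b\in[1/n,\infty]$. Suppose that $\ell_i(y)-\ell_i(\theta_t)\le b$ for all $i$ and all $j\le t\le k$. Then $\sum_{t=j+1}^kX_t\le E$, where
\[
X_t=\ell_u(\theta_t)-\ell_u(\theta_{t-1})+\frac\tau b\big(\ell_u(\theta_t)-\ell_u(y)\big)+n(a_t-\tau).
\]
\end{enumerate}
\end{lemma}

By (E1) and the stopping rule, $\bar t\le T$ and $A_{\bar t}\le1-E$. By (E2), the run is then $1$-preserving. For each algorithm we prove (E1) and (E2) first, so these consequences are available for (E3).

Put $\kappa=1/(nb)\in[0,1]$, so that $\gamma\kappa=\tau/b$. Let $y_t=\theta_t+\kappa(y-\theta_t)\in\Theta$. We have $\|y_t-y_{t-1}\|\le\gamma D$, and hence
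\[
\|z_t-y_t\|^2-\|z_t-y_{t-1}\|^2\le2\gamma D^2
\]
for any $z_t\in\Theta$. Over an interval of at most $T$ indices, it follows that
\begin{equation}\label{eq:track}
\sum_t\big(\|z_t-y_t\|^2-\|z_{t+1}-y_t\|^2\big)\le D^2+2T\gamma D^2\le3nD^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exchange} for explicit surgery]
Since $\gamma\le1$, we have $a_t\le(1+nL_rD^2/2)/T\le E$. Smoothness gives $\ell_i(\theta_t)-\ell_i(\theta_{t-1})\le a_t$. This proves (E1) and (E2).

The step $v=0$ is feasible in \eqref{eq:explicit}, so $\ell_u(\theta_t)\le\ell_u(\theta_{t-1})$. By convexity of the $\ell_i$, the step $v=\gamma\kappa(y-\theta_{t-1})$ is also feasible. Smoothness and convexity of $\ell_u$ therefore give
\[
\ell_u(\theta_t)-\ell_u(\theta_{t-1})\le\frac\tau b\big(\ell_u(y)-\ell_u(\theta_{t-1})\big)+\frac{L_u\gamma^2D^2}2 .
\]
Thus $X_t\le(L_u+nL_r)\gamma^2D^2/2\le E/T$, which proves (E3).
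\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange} for implicit surgery]
We have $a_t\le\max\{\tau,G_r\gamma D\}\le n\chi/T\le E$, and $a_t$ bounds the rise of every $\ell_i$. This proves (E1) and (E2).

The update satisfies $\theta_t-\theta_{t-1}=\gamma(z_t-\theta_t)$. Applying the subgradient inequality toward $\theta_{t-1}$ and then toward $y$ gives
\begin{align*}
\ell_u(\theta_t)-\ell_u(\theta_{t-1})+\lambda_te_t
&\le\gamma\, d_t\cdot(z_t-y_t)+\gamma\kappa\, d_t\cdot(y-\theta_t)\\
&\le\gamma\, d_t\cdot(z_t-y_t)+\frac\tau b\big(\ell_u(y)-\ell_u(\theta_t)\big)+\lambda_t\tau .
\end{align*}
The choice of $\lambda_t$ makes $\lambda_t(e_t-\tau)=n(a_t-\tau)$, so $X_t\le\gamma\,d_t\cdot(z_t-y_t)$. Since projection is nonexpansive,
\[
d_t\cdot(z_t-y_t)\le\frac{\|z_t-y_t\|^2-\|z_{t+1}-y_t\|^2}{2\alpha}+\frac{\alpha G^2}2 .
\]
Summing and using \eqref{eq:track}, we obtain
\[
\sum_{t=j+1}^kX_t\le\gamma\Big(\frac{3nD^2}{2\alpha}+\frac{\alpha TG^2}{2}\Big)=\gamma GD\sqrt{3nT}=\frac{\sqrt3\,n^{5/2}\chi}{\sqrt T}\le E.\qedhere
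\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange} for accelerated surgery]
Let $q=n\gamma\chi$. Then $E=17q(1+\ln m)$, $\gamma\le q<1/34$, and $nL\gamma^2D^2=q^2$. Write $v_t=\theta_t-\theta_{t-1}$ and $S_t=\xi_t\cdot v_t$.

\emph{Step 1: charges and weights.} Each $C_{t,i}$ is nondecreasing in $t$, with increments at most $L_r\gamma^2D^2/2\le q^2$. The same is then true of $P_t$, so $\tau\le a_t\le2q\le E$. Since $z_t\in Z_{t-1}$,
\[
\ell_i(\theta_t)-\ell_i(\theta_{t-1})\le\tau+V_{\ell_i}(\theta_t,\theta_{t-1}).
\]
The total ascent up to step $t$ is therefore at most
\[
t\tau+\max_iC_{t,i}\le t\tau+P_t+\mu\ln m\le A_t+E .
\]
This proves (E1) and (E2).

The number $P_t$ is a convex function of the vector $(C_{t,i})_i$, with gradient $w_t$. Hence $P_t-P_{t-1}\le\sum_iw_{t,i}V_{\ell_i}(\theta_t,\theta_{t-1})$. Since $S_t\ge V_{\phi_t}(\theta_t,\theta_{t-1})$, for $t\ge1$ we get
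\begin{equation}\label{eq:S}
V_{\ell_u}(\theta_t,\theta_{t-1})+n(a_t-\tau)\le S_t\le q^2 .
\end{equation}
Also $w_{t,i}\ge w_{t-1,i}e^{-(P_t-P_{t-1})/\mu}$. Both weight vectors sum to one, so
\begin{equation}\label{eq:w}
\sum_i(w_{t,i}-w_{t-1,i})_+=\sum_i(w_{t-1,i}-w_{t,i})_+\le\frac{a_t-\tau}\mu .
\end{equation}

\emph{Step 2: one update.} Let $j\le t<k$. Convexity gives $y_t\in Z_t$. The projection inequality for \eqref{eq:acc}, multiplied by $\gamma/\alpha$, reads
\begin{multline*}
\big(\nabla\ell_u(\theta_t)+4\xi_t\big)\cdot\big(v_{t+1}+\gamma\kappa(\theta_t-y)\big)\\
\le4\gamma^2L\big(\|z_t-y_t\|^2-\|z_{t+1}-y_t\|^2-\|z_{t+1}-z_t\|^2\big).
\end{multline*}
We have $v_{t+1}=(1-\gamma)v_t+\gamma(z_{t+1}-z_t)$, and $\|\xi_t\|^2\le LS_t$ by cocoercivity of $\nabla\phi_t$. Therefore
\[
4\xi_t\cdot v_{t+1}\ge3S_t-\frac{\|\xi_t\|^2}L-4\gamma^2L\|z_{t+1}-z_t\|^2\ge2S_t-4\gamma^2L\|z_{t+1}-z_t\|^2 .
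\]
Put $Y_t=S_t+4\gamma\kappa\,\xi_t\cdot(\theta_t-y)$. Combining the last two displays with convexity of $\ell_u$ gives
\begin{multline*}
\ell_u(\theta_{t+1})-\ell_u(\theta_t)-V_{\ell_u}(\theta_{t+1},\theta_t)+\frac\tau b\big(\ell_u(\theta_t)-\ell_u(y)\big)+S_t+Y_t\\
\le4\gamma^2L\big(\|z_t-y_t\|^2-\|z_{t+1}-y_t\|^2\big).
\end{multline*}
Sum over $t=j,\dots,k-1$. By \eqref{eq:track}, the right side sums to at most $12q^2$. By \eqref{eq:S}, we have $\sum_{t=j}^{k-1}S_t\ge\sum_{t=j+1}^kS_t-q^2$. Using the lower bound in \eqref{eq:S}, we obtain
\begin{equation}\label{eq:sum}
\sum_{t=j+1}^kX_t\le13q^2+\gamma\kappa\big(\ell_u(\theta_k)-\ell_u(\theta_j)\big)-\sum_{t=j}^{k-1}Y_t .
\end{equation}

\emph{Step 3: bounds along the run.} For $b=\infty$ we have $\kappa=0$ and $Y_t\ge0$, so \eqref{eq:sum} proves (E3). Taking also $j=0$ shows that $\ell_u(\theta_t)\le2$ throughout the run. We already know that $\ell_i(\theta_t)\le r_0+1$.

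Now let $b<\infty$. A nonnegative function $h$ with $L_h$-Lipschitz gradient on $\R^d$ satisfies $\|\nabla h\|^2\le2L_hh$. Since $\ell_u(y)\le1$, for $j\le t\le k$ we get
\begin{equation}\label{eq:breg}
V_{\ell_u}(y,\theta_t)\le1+2D\sqrt{L_u}\le2\chi,\qquad
4\gamma\kappa V_{\ell_i}(y,\theta_t)\le4\gamma\Big(\frac1n+D\sqrt{2L_r(1+r_0)}\Big)\le\mu .
\end{equation}

\emph{Step 4: the damping terms telescope.} Let $W_t=V_{\phi_t}(y,\theta_t)\ge0$. Expanding the definitions gives
\[
\xi_t\cdot(\theta_t-y)=W_t+V_{\phi_t}(\theta_t,\theta_{t-1})-V_{\phi_t}(y,\theta_{t-1}).
\]
For $j<t<k$, inequalities \eqref{eq:breg}, \eqref{eq:w} and \eqref{eq:S} give, in that order,
\[
4\gamma\kappa\big(V_{\phi_t}(y,\theta_{t-1})-W_{t-1}\big)\le n\mu\sum_i(w_{t,i}-w_{t-1,i})_+\le n(a_t-\tau)\le S_t .
\]
Hence $Y_t\ge4\gamma\kappa(W_t-W_{t-1})$ for these $t$. For $t=j$ we use $\|\xi_j\|\le L\gamma D$, which gives $Y_j\ge-4q^2$. By \eqref{eq:breg},
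\[
\sum_{t=j}^{k-1}Y_t\ge-4q^2-4\gamma\kappa W_j\ge-4q^2-8\gamma\chi-n\mu\ge-4q^2-14q .
\]
The middle term on the right of \eqref{eq:sum} is at most $2q$. Thus $\sum_tX_t\le17q^2+16q\le17q\le E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We have shown that $\bar t\le T$ and that the run is $1$-preserving. Taking $b=\infty$ and $y=\theta_0$ in (E3) gives
\begin{equation}\label{eq:mono}
\Gamma(\theta_k)\ge\Gamma(\theta_j)-E\qquad(0\le j\le k\le\bar t).
\end{equation}

\begin{proof}[Proof of part (a)]
If $\OPT(1)<0$, the claim follows from \eqref{eq:mono}. Otherwise let $y$ attain $\OPT(1)$. The retaining losses are nonnegative, so (E3) applies with $b=1$ on every interval. Put $F_t=\ell_u(\theta_t)-\ell_u(y)$, so that $F_0=\OPT(1)\in[0,1]$.

Define $R_0=0$ and $R_t=\max\{0,R_{t-1}+X_t\}$. Each $R_t$ is zero or a sum of consecutive $X$'s, so $0\le R_t\le E$. For $H_t=F_t-R_t$ we have
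\[
H_t-H_{t-1}\le F_t-F_{t-1}-X_t\le-\tau H_t-(a_t-\tau).
\]
In particular $(1+\tau)H_t\le H_{t-1}$, so $H_t\le1$ by induction. Then $a_t-\tau\ge(a_t-\tau)H_t$, and the display improves to $(1+a_t)H_t\le H_{t-1}$.

Since $\ln(1+a_t)\ge a_t(1-E/2)$ and $A_{\bar t}\ge1-2E$,
\[
\prod_{t\le\bar t}(1+a_t)^{-1}\le\min\{1,e^{-1+5E/2}\}\le\frac1e+\frac{5E}2 .
\]
Therefore $F_{\bar t}\le H_{\bar t}+E\le F_0/e+4E$, which is the claim.
\end{proof}

\begin{proof}[Proof of part (b)]
We treat both laws together. Let $(\cT,\tilde p)$ be $(\cT_\infty,p)$ or, if $m=1$, the pair $(\cT_1,c'_+)$, where $c'_+$ is the right derivative. In both cases $\tilde p$ is nonnegative and nondecreasing, and $\int_0^x\tilde p\le\cT(x)$.

Let $\cT(s)\le1$, and put
\[
s'=(1-6\eta)s,\qquad\delta=\eta^2=1/n,\qquad K=\lfloor(s'-\eta)/\delta\rfloor-1 .
\]
Convexity gives $\cT(s')\le1-6\eta$. It suffices to show that some iterate has gain at least $K\delta$, because \eqref{eq:mono} then gives
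\[
\Gamma(\theta_{\bar t})\ge s'-\eta-2\delta-E\ge s-8\eta .
\]
Suppose that no iterate does. In particular $K\ge1$.

For $0\le k<K$, let $I_k$ be the set of times $t\le\bar t$ at which $\max_{t'\le t}\Gamma(\theta_{t'})\in[k\delta,(k+1)\delta)$. These sets are intervals that partition $\{0,\dots,\bar t\}$. Consider a nonempty $I_k$. Its first iterate has gain at least $k\delta$, so by \eqref{eq:mono} all its gains lie in $[(k-1)\delta,(k+1)\delta)$. Put
\[
\sigma_k=(k+1)\delta+\eta\le s'-\delta,\qquad\omega_k=(1+2\eta)\tilde p(\sigma_k)+\eta .
\]
We claim that there are $y\in\Theta$ with $\Gamma(y)\ge0$, and $\rho\ge\eta$, such that
\begin{equation}\label{eq:band}
\ell_u(\theta_t)-\ell_u(y)\ge\rho,\qquad\ell_i(y)-\ell_i(\theta_t)\le\omega_k\rho\qquad\text{for all $i$ and all }t\in I_k .
\end{equation}
For $\cT_\infty$, choose $r\in(\sigma_k,\bar s]$ with $c(r)\le(p(\sigma_k)+\eta)(r-\sigma_k)$. Let $y$ attain $c(r)$, and let $\rho=r-(k+1)\delta$. Then \eqref{eq:band} follows from $\ell_i\ge0$. For $\cT_1$, let $y$ attain $c(\sigma_k)$, and let $\rho=\eta$. By the definition and convexity of $c$,
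\[
\ell_1(y)-\ell_1(\theta_t)\le c(\sigma_k)-c((k-1)\delta)\le(\eta+2\delta)c'_+(\sigma_k)\le\omega_k\rho .
\]
This proves the claim.

Apply (E3) on $I_k$ with $b=\omega_k\rho\ge\eta^2=1/n$. Since $1/\omega_k\le n$, \eqref{eq:band} gives
\[
X_t\ge\ell_u(\theta_t)-\ell_u(\theta_{t-1})+a_t/\omega_k .
\]
The gain rises by at most $\delta$ from the first to the last time of $I_k$. Hence the charges at the times of $I_k$ other than the first sum to at most $\omega_k(\delta+E)\le(1+\eta)\omega_k\delta$. The charge at its first time, if there is one, is at most $E$.

Monotonicity of $\tilde p$ gives $\sum_{k<K}\tilde p(\sigma_k)\delta\le\cT(s')$. Also $K\delta\le1$ and $KE\le\eta$. Summing over $k$ and using $\eta\le1/10$, we find
\[
A_{\bar t}\le(1+\eta)\big((1+2\eta)(1-6\eta)+\eta\big)+\eta\le1-0.7\eta<1-2E .
\]
This contradicts the stopping rule.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

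The retaining losses will correspond to the leaves of a tree. The unlearning loss hides a random path to one leaf and reveals its vertices in order. At the moments when vertices are revealed, the loss of that leaf is alternately positive and almost zero, so it has to climb repeatedly.

\begin{proof}
\emph{Step 1: construction.} Put
\[
\delta=\frac sK,\quad\rho=\frac\delta{5K},\quad R=\sqrt{2K},\quad M=\frac R\rho,\quad\zeta=\frac\rho{1+M},\quad N=\Big\lceil\frac{4K^2R^2}{\beta\zeta^2}\Big\rceil .
\]
For $0\le k<K$, let $\sigma_{2k}=k\delta$ and $\sigma_{2k+1}=(k+1)\delta-2\rho$. Then $0=\sigma_0<\dots<\sigma_{2K-1}=s-2\rho$.

Take the complete $N$-ary tree with levels $0,\dots,2K-1$. A model $\theta$ has one coordinate $\theta[\nu]$ for each vertex $\nu$. Let $\theta_0=0$, and let $\Theta$ be the ball of radius $R$. For a leaf $i$ with path $i_0,\dots,i_{2K-1}$ from the root, define
\[
\ell_i(\theta)=\max\Big\{0,\ \max_{0\le k<K}p(k\delta)\big(\theta[i_{2k}]-M\theta[i_{2k+1}]\big)\Big\}.
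\]
Extend $c$ to a convex nondecreasing Lipschitz function on $\R$ that equals $c(0)$ on $(-\infty,0]$. Add one more retaining loss, $c(\theta[\mathrm{root}])$. Thus $m=N^{2K-1}+1$, which has the stated size.

Choose a leaf $\pi$ uniformly at random, with path $\pi_0,\dots,\pi_{2K-1}$. Writing $x_-=(-x)_+$, define
\[
h_j(\theta)=\sigma_j+(\theta[\pi_j])_+,\qquad
\ell_u(\theta)=1+\sum_\nu(\theta[\nu])_--\min\{1,h_0(\theta),\dots,h_{2K-1}(\theta)\}.
\]
This function is the maximum of $\sum_\nu(\theta[\nu])_-$ and the functions
\[
1-\sigma_j-\theta[\pi_j]+\sum_{\nu\ne\pi_j}(\theta[\nu])_- .
\]
It is therefore nonnegative and convex. Also $\ell_u(0)=1$ and $\Gamma\le\min_jh_j$.

\emph{Step 2: the front.} Let $0<r\le1$. If $\Gamma(\theta)\ge r$, then $h_0(\theta)\ge r$, so the root loss is at least $c(r)$. For $r=0$ this bound holds everywhere.

Conversely, given $r\in[0,1]$, set $\theta[\pi_j]=(r-\sigma_j)_+$ and all other coordinates to zero. This model lies in $\Theta$ and has gain $r$. Its root loss is $c(r)$. By the definition of $p$, every leaf loss is at most $\max_kp(k\delta)(r-k\delta)_+\le c(r)$. This proves (i).

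\emph{Step 3: what the method knows.} We give the method all retaining losses, which do not depend on $\pi$. At each iterate we also give it $\ell_u$ on the surrounding ball of radius $\rho$. Fix its random bits. For $1\le j\le2K-1$, let
\[
t_j=\inf\Big\{t:\min_{j'<j}h_{j'}(\theta_t)\ge\sigma_j-\rho\Big\},
\]
and put $t_0=0$. These times are nondecreasing in $j$.

If $t<t_j$, then $\min_{j'<j}h_{j'}<\sigma_j$ throughout the ball around $\theta_t$, because each $h_{j'}$ is $1$-Lipschitz. On the other hand, $h_{j'}\ge\sigma_j$ for $j'\ge j$. So the information received at time $t$ depends on $\pi$ only through $\pi_{j-1}$ and its ancestors. By induction on $t$, the time $t_j$ is determined by $\pi_{j-1}$, and so is $\theta_{t_j}$ when $t_j<\infty$.

Given $\pi_{j-1}$, each $\pi_{j'}$ with $j'\ge j$ is uniform on at least $N$ vertices. Since $\|\theta_{t_j}\|\le R$, at most $R^2/\zeta^2$ of its coordinates exceed $\zeta$ in absolute value. Take a union bound over at most $4K^2$ pairs $(j,j')$. With probability at least $1-\beta$,
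\begin{equation}\label{eq:good}
|\theta_{t_j}[\pi_{j'}]|\le\zeta\qquad\text{whenever }t_j<\infty\text{ and }j'\ge j .
\end{equation}

\emph{Step 4: the ascent of $\ell_\pi$.} Assume \eqref{eq:good}, and suppose that an iterate has gain at least $s-2\rho$. All the $t_j$ occur no later than this iterate. Fix $0\le k<K$.

At time $t_{2k}$, for each $k'<k$, the definition of $t_{2k}$ gives
\[
\theta_{t_{2k}}[\pi_{2k'+1}]\ge\sigma_{2k}-\rho-\sigma_{2k'+1}\ge\rho .
\]
Since $M\rho=R$, the term of $\ell_\pi$ with index $k'$ is nonpositive. By \eqref{eq:good}, each term with index $k'\ge k$ is at most $p(s)(1+M)\zeta$. Hence
\[
\ell_\pi(\theta_{t_{2k}})\le p(s)\rho .
\]
At time $t_{2k+1}$, the coordinate $\pi_{2k}$ is at least $\sigma_{2k+1}-\rho-\sigma_{2k}=\delta-3\rho$, and the coordinate $\pi_{2k+1}$ is at most $\zeta\le\rho/M$. Hence
\[
\ell_\pi(\theta_{t_{2k+1}})\ge p(k\delta)(\delta-4\rho).
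\]
The time intervals $(t_{2k},t_{2k+1}]$ are disjoint. Since $p$ is nondecreasing and $5K\rho=\delta\le1/K$, the total ascent is at least
\[
\sum_{k<K}p(k\delta)\delta-5K\rho\,p(s)\ge\cT_\infty(s)-2p(s)\delta\ge\cT_\infty(s)-\frac{2p(s)}K .
\]
Averaging over the random bits proves (ii).
\end{proof}

\paragraph{Smooth losses.} All the constructed losses are globally Lipschitz. Convolve them with a smooth probability density supported in a ball of radius $\rho'<\rho$. The results are nonnegative, convex and smooth, and they converge uniformly to the original losses as $\rho'\to0$. Their behavior near an iterate is determined by the information given in Step 3. For small $\rho'$, a smoothed gain of $s$ implies an original gain of at least $s-2\rho$. Step 4 uses only $2K$ values of $\ell_\pi$, so its bound changes by an amount that tends to zero with $\rho'$.

\subsection{Proof of Corollary~\ref{cor}}

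\begin{proof}
If $\OPT(b)\le0$, apply Theorem~\ref{thm:upper}(b) with $s=0$. Otherwise let $r=\OPT(b)$. Then $c(r)\le b$, so $p(\sigma)\le b/(r-\sigma)$ for $\sigma<r$. For $s=(1-e^{-B/b})r$, this gives
\[
\cT_\infty(s)\le b\ln\frac r{r-s}=B,
\]
and Theorem~\ref{thm:upper}(b) applies with $\eta$ arbitrarily small.

For the converse, take $c(s)=bs$ on $[0,1]$. Then $\OPT(b)=1$ and $\cT_\infty(s)=-b\ln(1-s)$. Every $s\in(1-e^{-B/b},1)$ has $\cT_\infty(s)>B$. Apply Theorem~\ref{thm:lower} with $2p(s)/K<\cT_\infty(s)-B$, and with $\beta$ below the claimed success probability. On at least one realization, the method succeeds with probability at most $\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:steps}}

\begin{proof}
Let $b_t=B$ in the first case and $b_t=\tau_t$ in the second. In both cases, the rise of any admissible $\ell_1$ at step $t$ is almost surely at most $b_t$. We claim that for $\ell_1\equiv0$, almost surely
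\[
\theta_t\le\max_{t'<t}\theta_{t'}+\sqrt{2b_t/L_r}.
\]
Otherwise there is a rational $x$ such that, with positive probability, all earlier iterates lie below $x$ and $\theta_t>x+\sqrt{2b_t/L_r}$. On this event, the method takes the same first $t$ steps for $\ell_1(\theta)=\frac{L_r}2(\theta-x)_+^2$. That loss rises by more than $b_t$ at step $t$, a contradiction.

For $\ell_1\equiv0$ we have $\OPT(B)=\Delta$, and gain $\Delta/2$ requires $\theta\ge D/4$. If this gain is reached in $k$ steps, then
\[
D/4\le\sum_{t\le k}\sqrt{2b_t/L_r}.
\]
In the first case, the right side equals $k\sqrt{2B/L_r}$. In the second, it is at most $\sqrt{2kB/L_r}$ by the Cauchy--Schwarz inequality. Both bounds follow.
\end{proof}

\section{Limitations}

The results concern convex losses with exact values and gradients. They measure forgetting by $\ell_u$ and do not certify closeness to a retrained model. The lower bounds apply when every evaluation point counts as an iterate; a method that optimizes an unconstrained scratch copy and then makes one update avoids them. Theorem~\ref{thm:lower} uses a number of losses that is at least exponential in $K$, and we do not determine the exact law for a fixed $m\ge2$. The powers of $\eta$ needed in Theorem~\ref{thm:upper}(b) are not optimized. Finally, our implicit rule differs from the multiplier update of~\cite{zhou}, and we make no achievability claim for that update.

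\end{document}
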